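# ROBUSTNESS IN BOUNDARY ESTIMATION: AN ELEMENTARY PROOF AND A SHARP BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent observations are attached to the nodes of a grid, with one unknown distribution on each side of an unknown *boundary*. The boundary is estimated by maximizing a nonparametric criterion over a finite collection of *candidates*. Krishnamoorthy and Carlstein bounded the a.s. asymptotic error of this estimator when the candidates need not approach the true boundary.

Their theorem is proved here from first principles, using one deterministic inequality and one union bound over averages of bounded independent variables. No empirical process theory is needed.

The argument also removes the dependence of the bound on the two distributions, and the resulting bound is sharp. When the two regions have equal volume, the asymptotic error is exactly that of the best candidate.

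## 1. INTRODUCTION

**1.1 The Estimation Problem.** Let $I$ be the grid of nodes $(i_1/n_1,\ldots,i_d/n_d)$, $1\le i_k\le n_k$, in $[0,1]^d$, and put $n:=|I|=n_1\cdots n_d$. Each node belongs to its own *cell* $\prod_k((i_k-1)/n_k,\,i_k/n_k]$, of volume $1/n$. Write $\lambda$ for Lebesgue measure and $\lambda_I(A)$ for the fraction of nodes lying in $A$.

A *boundary* $T$ is a measurable partition $(\overline T,\underline T)$ of the cube, and $\Theta$ denotes the true one. The data $\{X_i: i\in I\}$ are independent, with c.d.f. $F$ for $i\in\overline\Theta$ and c.d.f. $G\ne F$ for $i\in\underline\Theta$. Atoms are allowed. Limits are taken as $n\to\infty$, and data on different grids may be arbitrarily dependent.

**1.2 The Estimator.** A *mean-dominant norm* [Carlstein (1988)] is a function $S:\mathbf R_+^n\to\mathbf R_+$ with these properties:

(D.a) [Symmetry] permuting the coordinates of $v$ leaves $S(v)$ unchanged;

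(D.b) [Homogeneity] $S(tv)=tS(v)$ for $t\ge0$;

(D.c) [Triangle Inequality] $S(v+v')\le S(v)+S(v')$;

(D.d) [Identity] $S(1,\ldots,1)=1$;

(D.e) [Monotonicity] $S(v)\le S(v')$ if $v\le v'$ coordinatewise;

(D.f) [Mean Dominance] $S(v)\ge\sum_j v_j/n$.

For $f:\mathbf R\to\mathbf R$, set $\|f\|:=S(|f(X_j)|: j\in I)$. Let $\overline h_T$ and $\underline h_T$ be the empirical c.d.f.s of the data in $\overline T$ and $\underline T$. Given a finite collection $\mathcal T_I$ of candidate boundaries, the estimator $\hat\Theta_I$ of Carlstein and Krishnamoorthy (1992) [hereafter C&K] is any maximizer over $\mathcal T_I$ of
$$D_I(T):=\lambda_I(\overline T)\,\lambda_I(\underline T)\,\|\overline h_T-\underline h_T\|.$$

**1.3 Performance of the Estimator.** With $\circ$ denoting symmetric difference, the error of a boundary $T$ is
$$\partial(\Theta,T):=\min\{\lambda(\overline T\circ\overline\Theta),\ \lambda(\underline T\circ\overline\Theta)\}.$$
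Say that a set $A$ *cuts* a cell if the cell meets both $A$ and $A^c$. C&K obtained strong consistency under four conditions.

REGULARITY CONDITION (R.1): [Non-trivial Partitions] The numbers $\lambda(\overline\Theta)$, $\lambda(\overline T)$ and $\lambda_I(\overline T)$, for $T\in\mathcal T_I$, all lie in $(0,1)$.

REGULARITY CONDITION (R.2): [Richness] $\min_{T\in\mathcal T_I}\partial(\Theta,T)\to0$.

REGULARITY CONDITION (R.3): [Cardinality] $|\mathcal T_I|e^{-\gamma n}\to0$ for every $\gamma>0$.

REGULARITY CONDITION (R.4): [Smoothness] $\tau_I\to0$, where $\tau_I$ is the largest total volume of the cells cut by any one of the sets $\overline\Theta$ and $\overline T$, $T\in\mathcal T_I$.

**1.4 Earlier Work and the Present Simplifications.** Krishnamoorthy and Carlstein (1992) [hereafter K&C] bounded the error without R.2. Theirs is the only earlier proof of this robustness theorem known to me. It passes through five lemmas, four of them proved by reference to C&K. It also uses a further lemma of C&K and the inequalities of Dvoretzky, Kiefer and Wolfowitz (1956) and Hoeffding (1963). Three changes allow a short proof that imports none of these.

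*One Average:* The weight in $D_I(T)$ cancels the denominators of both empirical c.d.f.s, leaving one average of $n$ bounded terms. The two c.d.f.s and their population mixtures therefore need no separate analysis, however small a candidate region may be.

*Finitely Many Points:* The criterion evaluates this average only at the observations. Conditioning on the observation in question makes a uniform bound over the real line unnecessary, and so eliminates the Dvoretzky–Kiefer–Wolfowitz inequality.

*One Comparison:* The criterion at $\hat\Theta_I$ is compared only with its value at the best candidate. K&C carry the comparison on to $\Theta$, bounding the random factor $\|F-G\|$ from above in one place and from below in another. Omitting that step both shortens the proof and sharpens the result.

Several ingredients are borrowed. The function $\rho$ below, its role as a factor of the noiseless criterion, and the use of R.4 to compare $\lambda_I$ with $\lambda$ come from C&K. The seminorm viewpoint is due to Dümbgen (1991). For change-points, the split into mean and noise and the comparison at the maximizer appear in Ben Hariz, Wylie and Zhang (2007, equations (2.20) and (4.7)). Conditioning on an evaluation point is a standard device.

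For related estimation problems, see Ferger (2004) and Su, Chen and Wang (2026); the latter assume that the true region is a candidate. References to K&C follow their 1992 report. I have not seen the text of its published version (1994) or of Ferger (2004).

## 2. ROBUSTNESS

**2.1 Motivation.** If the candidates have the wrong shape, R.2 fails and no selection rule is consistent. The useful question is then how far $\hat\Theta_I$ falls behind the best available candidate. From here on, only R.1, R.3 and R.4 are assumed.

**2.2 Target Errors.** Define
$$c(T):=\lambda(\overline T\cap\overline\Theta)-\lambda(\overline T)\lambda(\overline\Theta),\qquad \rho(T):=|c(T)|,\qquad \sigma:=\min\{\lambda(\overline\Theta),\lambda(\underline\Theta)\}.$$
Equivalently, $\rho(T)=|\lambda(\overline T\cap\overline\Theta)\lambda(\underline T)-\lambda(\underline T\cap\overline\Theta)\lambda(\overline T)|$, as in K&C. Their two benchmarks are
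$$\eta:=\limsup\ \min_{T\in\mathcal T_I}\partial(\Theta,T),\qquad \eta^*:=\limsup\ \eta_I^*,$$
where $\eta_I^*:=\min_{T\in\mathcal T_I}[\rho(\Theta)-\rho(T)]$. These are linked by a slight refinement of K&C's Proposition 2.

**Proposition 1:** *For every boundary $T$,*
$$\sigma\,\partial(\Theta,T)\le\rho(\Theta)-\rho(T)\le(1-\sigma)\,\partial(\Theta,T).$$

The separation between the two distributions is measured by
$$\mu:=\lambda(\overline\Theta)\int|H|\,dF+\lambda(\underline\Theta)\int|H|\,dG,\qquad\text{where } H:=F-G.$$

**Proposition 2:** $0<\mu\le1$.

[All proofs are in Section 2.4.]

**2.3 Robustness Results.** Let $R_I:=\max_{T\in\mathcal T_I}\rho(T)-\rho(\hat\Theta_I)$, which lies in $[0,1]$.

**Theorem 1: [Robustness]** *Almost surely, $R_I\to0$ and*
$$\eta\ \le\ \limsup\ \partial(\Theta,\hat\Theta_I)\ \le\ \frac{\eta^*}{\sigma}\ \le\ \frac{1-\sigma}{\sigma}\,\eta .$$
*In particular, in the balanced case $\sigma=\frac12$, $\ \limsup\partial(\Theta,\hat\Theta_I)=\eta$ a.s.*

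Under the same hypotheses, K&C's Theorem 1 gives the lower bound $\eta$ and the upper bound $\eta^*/(\sigma\mu)$, or $\eta/\mu$ in the balanced case. It follows from the above because $\mu\le1$. The next example shows that $\eta^*/\sigma$ is also attained in the unbalanced case.

*Example:* Let $d=1$ and $\overline\Theta=[0,\sigma]$ with $\sigma<\frac12$. Choose $0<a<b<\sigma$ with $\sigma b<(1-\sigma)a$. For large $n$, use the two candidates $\overline T_1=[0,\sigma-a]$ and $\overline T_2=[0,\sigma+b]$. Their errors are $a$ and $b$, while $\rho(\Theta)-\rho(T)$ equals $(1-\sigma)a$ and $\sigma b$, respectively. Thus $\eta=a$ and $\eta^*=\sigma b$. Since $R_I\to0$, almost surely $\hat\Theta_I=T_2$ eventually, with error $b=\eta^*/\sigma$. The ratio $b/a$ can be arbitrarily close to $(1-\sigma)/\sigma$.

The same argument bounds the probability of a large error.

**Theorem 2: [Bound on Error Probability]** *For every $\varepsilon>0$ and all sufficiently large $n$,*
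$$\mathbf P\Big\{\partial(\Theta,\hat\Theta_I)>\frac{\eta^*}{\sigma}+\frac{\varepsilon}{\sigma\mu}\Big\}\le|\mathcal T_I|\,e^{-\varepsilon^2n/200}.$$

This contains K&C's Theorem 2, which has unspecified constants and the larger threshold $(\eta^*+\varepsilon)/[\sigma\mu(1-\alpha)]$, $0<\alpha<1$.

**2.4 Proofs.**

*Proof of Proposition 1:* This is the excess-risk calculation familiar from classification [cf. Devroye, Györfi and Lugosi (1996, Chapter 2)]. The function $w:=\mathbb I_{\overline\Theta}-\lambda(\overline\Theta)$ is positive on $\overline\Theta$ and negative elsewhere. Its integrals over $\overline T$ and $\underline T$ are $c(T)$ and $-c(T)$. Hence
$$\rho(\Theta)-\rho(T)=\min_{A\in\{\overline T,\underline T\}}\Big[\int_{\overline\Theta}w\,d\lambda-\int_A w\,d\lambda\Big]=\min_{A\in\{\overline T,\underline T\}}\int_{A\circ\overline\Theta}|w|\,d\lambda .$$
Now use $\sigma\le|w|\le1-\sigma$. □

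*Proof of Proposition 2:* Clearly $\mu\le1$. By symmetry, suppose that $F(x)>G(x)$ for some $x$, and let $X\sim F$. Since $\mathbf P\{F(X)\le t\}\le t$ for $t\ge0$, the event $\{X\le x,\ F(X)>G(x)\}$ has probability at least $F(x)-G(x)>0$. On this event $H(X)>0$. So $\int|H|\,dF>0$, and R.1 gives $\mu>0$. □

*Proof of Theorem 1:* Consider the averages
$$W_T(x):=\frac1n\sum_{i\in I}a_i\,\mathbb I\{X_i\le x\},\qquad M:=\frac1n\sum_{i\in I}|H(X_i)|,$$
where $a_i:=\mathbb I\{i\in\overline T\}-\lambda_I(\overline T)$. Let $\xi_I$ be the largest of the $n|\mathcal T_I|+1$ deviations
$$|W_T(X_j)-c(T)H(X_j)|\quad(T\in\mathcal T_I,\ j\in I),\qquad |M-\mu|.$$

**Lemma 1:** *For every data-set, $\mu R_I\le3\xi_I$.*

*Proof:* We have $W_T=\lambda_I(\overline T)\lambda_I(\underline T)(\overline h_T-\underline h_T)$, so $D_I(T)=\|W_T\|$. Properties (D.b)–(D.e) give $\big|\|f\|-\|g\|\big|\le\max_j|f(X_j)-g(X_j)|$. Therefore, for each $T\in\mathcal T_I$,
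$$\rho(T)\|H\|-\xi_I\ \le\ D_I(T)\ \le\ D_I(\hat\Theta_I)\ \le\ \rho(\hat\Theta_I)\|H\|+\xi_I .$$
Thus $R_I\|H\|\le2\xi_I$. By (D.f), $\mu\le M+\xi_I\le\|H\|+\xi_I$. Multiply this last inequality by $R_I\in[0,1]$. □

**Lemma 2:** *If $u\ge4\tau_I+1/n$, then $\mathbf P\{\xi_I>2u\}\le4n|\mathcal T_I|\,e^{-nu^2/2}$.*

*Proof:* An average $Y$ of $n$ independent variables, each confined to an interval of length 1, satisfies a weak form of Hoeffding's inequality:
$$\mathbf P\{|Y-\mathbf EY|>u\}\le2e^{-nu^2/2}.\tag{$*$}$$
[Each centered variable $Z$ has $|Z|\le1$, so $\mathbf Ee^{\pm uZ}\le\cosh u\le e^{u^2/2}$ by convexity. Multiply these bounds and apply Markov's inequality.]

We next locate the means. A cell not cut by $A$ contributes equally to $\lambda_I(A)$ and $\lambda(A)$, so $|\lambda_I(A)-\lambda(A)|$ is at most the volume of the cells cut by $A$. For $\overline T$ or $\overline\Theta$, this volume is at most $\tau_I$. For $\overline T\cap\overline\Theta$ it is at most $2\tau_I$, since a cell cut by the intersection is cut by one of the two sets. In particular, $|\mathbf EM-\mu|\le\tau_I\le u$.

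Because $\sum_i a_i=0$ and $\mathbf P\{X_i\le x\}=G(x)+\mathbb I\{i\in\overline\Theta\}H(x)$,
$$\mathbf EW_T(x)=\big[\lambda_I(\overline T\cap\overline\Theta)-\lambda_I(\overline T)\lambda_I(\overline\Theta)\big]H(x),$$
which is within $4\tau_I$ of $c(T)H(x)$. Conditionally on $X_j=x$, the variable $W_T(X_j)$ is $W_T(x)$ with its $j$th summand replaced by the constant $a_j$. The summands remain independent, and the mean moves by at most $1/n$, since $|a_j|\le1$. So the conditional mean is within $u$ of $c(T)H(x)$.

Apply $(*)$ to $M$, and conditionally to each $W_T(X_j)$. Each deviation in the definition of $\xi_I$ then exceeds $2u$ with probability at most $2e^{-nu^2/2}$, and there are at most $2n|\mathcal T_I|$ of them. □

To finish, fix $u>0$. By R.4, Lemma 2 applies for all large $n$. By R.3, its bound is summable over the grids, of which at most $n^d$ have $n$ nodes. The Borel–Cantelli Lemma, applied for each rational $u>0$, gives $\xi_I\to0$ a.s. Hence $R_I\to0$ a.s., by Lemma 1 and Proposition 2. Proposition 1 gives
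$$\min_{T\in\mathcal T_I}\partial(\Theta,T)\ \le\ \partial(\Theta,\hat\Theta_I)\ \le\ \frac{\rho(\Theta)-\rho(\hat\Theta_I)}{\sigma}\ =\ \frac{\eta_I^*+R_I}{\sigma},\tag{$\dagger$}$$
and also $\eta^*\le(1-\sigma)\eta$. Take upper limits in $(\dagger)$. □

*Proof of Theorem 2:* For large $n$ we have $\eta_I^*\le\eta^*+\varepsilon/(4\mu)$. By $(\dagger)$ and Lemma 1, the event in question then forces $\xi_I>\varepsilon/4$. Lemma 2, with $u=\varepsilon/8$, bounds its probability by $4n|\mathcal T_I|e^{-\varepsilon^2n/128}$, which is eventually at most $|\mathcal T_I|e^{-\varepsilon^2n/200}$. □
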